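# Higher-Order Moment Bounds on Every Isotropic Convex Body: The Optimal Rate for Degrees $n\ge d$

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct upper and lower bounds on the expectation of a convex function of a random vector supported in an arbitrary convex body $K\subset\mathbf R^d$. The order-$n$ upper bound uses the moments of total degree at most $n$. It requires at most $(d+2)\binom{n+d}{d}$ function values, at points that depend only on $K$ and $n$ and may lie outside $K$. We measure distance in the norm given by the inertia ellipsoid of $K$. In this norm the error is $O(d/n)$ for Lipschitz functions and $O(d^2/n^2)$ for functions with Lipschitz gradient, with absolute constants. For every $K$ and every $n\ge d$, no method based on the same moments has a smaller worst-case error, apart from an absolute factor. The main step is a proof of the reverse Faber–Krahn inequality for symmetric convex bodies, conjectured by Naor. We apply the bounds to two-stage stochastic programs.

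## 1 Introduction

This paper determines how accurately moments of degree at most $n$ specify the expectation of a convex function of a random $d$-vector, when $n\ge d$ and the support lies in a given convex body. It also gives bounds that attain this accuracy. The question arises in stochastic programming when only moments of the random parameters are known, or when a continuous distribution must be replaced by finitely many scenarios with a guarantee.

The classical bounds use first-order information. Jensen's inequality gives a lower bound, and the inequality of Edmundson [8] and Madansky [15] gives an upper bound. Frauendorfer [9] treats dependent components on a box. Dupačová [7] studies the largest expectation consistent with given moments, which is the best upper bound those moments allow. See [16] for a recent survey.

Dokov and Morton [6] obtain upper bounds of every order from Bernstein polynomials, on boxes and on simplices. Their bounds are distributional approximations: one discrete distribution, with weights linear in the moments, serves for all convex functions. They prove convergence, and their work leaves three questions. Do such bounds exist for other supports? How accurate can they be, in terms of both $n$ and $d$? How much do they lose against the best bound the moments allow?

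To state the answers, let $K\subset\mathbf R^d$ be a convex body, and let $\Sigma$ be the covariance matrix of the uniform distribution on $K$. We use the *inertia norm*
$$\|u\|=\big(u^\top\Sigma^{-1}u/d\big)^{1/2},$$
in which the root-mean-square radius of $K$ about its centroid is one. Let $\mathcal F_1$ be the class of convex functions on $\mathbf R^d$ that are 1-Lipschitz in this norm. Let $\mathcal F_2$ be the class of differentiable convex functions on $\mathbf R^d$ with
$$f(y)\le f(u)+\nabla f(u)\cdot(y-u)+\tfrac12\|y-u\|^2\qquad\text{for all }u,y .$$
For $r=1,2$ put
$$\Delta_r(K,n)=\sup|\mathbf Ef(\xi)-\mathbf Ef(\xi')|,$$
where $f\in\mathcal F_r$, and $\xi,\xi'$ take values in $K$ and have the same moments of total degree at most $n$. We prove that, for every convex body,
$$c\,(d/n)^r\le\Delta_r(K,n)\le C\,(d/n)^r,\qquad n\ge d. \tag{1}$$
Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. The upper estimate holds for all $n\ge1$, and it is attained by a discrete distribution with weights linear in the moments. Thus, for $n\ge d$, neither the shape of $K$ nor the use of a single scenario set changes the worst-case error by more than a constant factor.

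By duality, (1) is a Jackson theorem with sharp dependence on the dimension. Newman and Shapiro [19] obtain the rate $d/n$ on the Euclidean ball. In one variable, Gavrea, Gonska and Kacsó [10] construct discretely defined positive polynomial operators of optimal order, and Kong and Valiant [13] give the corresponding estimate for matching moments. We know of no earlier estimate that is sharp in $d$ on all convex bodies. Our construction starts from Yudin's kernel [24], the squared Fourier transform of a compactly supported function. Our lower estimate uses the classical method of comparing a packing number with a dimension; see [14].

Yudin's kernel is accurate when the polar of the support has a small first Dirichlet eigenvalue. Naor [17] conjectured that every symmetric convex body has a linear image whose eigenvalue is within a constant factor of that of the ball of equal volume. He proved this up to logarithmic factors. We prove the conjecture in Section 3, and we know of no earlier proof.

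The argument uses Bobkov's maximal Gaussian measure position [3] and Caffarelli's contraction theorem [5]. The idea of exploiting the uniform log-concavity available in that position appears in work of Paouris and Pathak [20] on mean width, although we use none of their results. Bounding Fisher information by integration by parts along a chosen vector field is standard in Malliavin calculus; compare also [1]. The step added here is to apply it to a geometrically weighted average of independent copies, in which each copy corrects what the preceding ones leave over.

The results have three limitations. Optimality is proved for the inertia norm and for $n\ge d$. The evaluation points may lie outside $K$, which is unavoidable unless $K$ is a product of simplices. Finally, we prove that the points and weight polynomials exist, but we give no efficient algorithm for finding them.

Section 2 builds bounds from a random vector with small Fisher information, and Section 3 finds such a vector for every support. Section 4 proves (1). Section 5 treats stochastic programs, and Section 6 is a summary.

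## 2 The Basic Construction

The quantities in (1) are affinely invariant. We therefore assume that $K$ is *isotropic*: its centroid is $0$ and $\Sigma=I$. Then $\|u\|=|u|/\sqrt d$, where $|\cdot|$ is the Euclidean norm.

A *rule of order $n$* is a finite family of points $y_i\in\mathbf R^d$ and polynomials $p_i$ of total degree at most $n$ such that, for $u\in K$,
$$p_i(u)\ge0,\qquad \sum_ip_i(u)=1,\qquad\sum_ip_i(u)\,y_i=u. \tag{2}$$
Its *spread* $s$ is defined by
$$s^2=\max_{u\in K}\sum_ip_i(u)\|y_i-u\|^2 .$$
For a random vector $\xi$ in $K$, set $w_i=\mathbf Ep_i(\xi)$ and
$$UB(f)=\sum_iw_if(y_i),\qquad LB(f)=\sum_{i:\,w_i>0}w_i\,f\big(\mathbf E[\xi p_i(\xi)]/w_i\big).$$
The first expression uses moments of degree at most $n$, and the second uses moments of degree at most $n+1$.

**Lemma 1** *For every convex $f:\mathbf R^d\to\mathbf R$ we have $LB(f)\le\mathbf Ef(\xi)\le UB(f)$. If $f\in\mathcal F_r$, each bound differs from $\mathbf Ef(\xi)$ by at most $s^r$.*

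**Proof.** Given $\xi$, draw an index $\iota$ with probabilities $p_i(\xi)$. Put $Y=y_\iota$ and $Z=\mathbf E[\xi\mid\iota]$. Then $UB(f)=\mathbf Ef(Y)$, $LB(f)=\mathbf Ef(Z)$, and $\mathbf E[Y\mid\xi]=\xi$ by (2). Both inequalities follow from the conditional Jensen inequality.

A conditional mean minimizes mean-square error, so
$$\mathbf E\|\xi-Z\|^2\le\mathbf E\|\xi-Y\|^2\le s^2 .$$
This proves the claim for $r=1$. For $r=2$, apply the defining inequality of $\mathcal F_2$ with $(u,y)=(\xi,Y)$ and with $(u,y)=(Z,\xi)$. In both cases the linear term has mean zero. ∎

The bounds of [6] come from rules of this kind. On a simplex, $Y$ is the average of $n$ random vertices. The uniform distribution on the vertices has covariance $(d+2)\Sigma$, and $s^2=(d+2)/n$. On a box with degree $m$ in each coordinate, the total degree is $n=md$ and $s^2=3/m=3d/n$. We will achieve $s^2\le Cd^2/n^2$ on every convex body.

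If all the $y_i$ lie in $K$, then (2) shows that $K$ is a polytope. Splitting each $y_i$ among the vertices then gives nonnegative polynomial barycentric coordinates. Winter and Baumbach [23, Theorem 1.2] prove that these exist only on affine images of products of simplices. This is why we allow points outside $K$. A convex 1-Lipschitz function given only on $K$ extends to a member of $\mathcal F_1$, namely $y\mapsto\min_{u\in K}\{f(u)+\|y-u\|\}$.

Our rules are built from an auxiliary random vector. For a bounded random vector $W$ in $\mathbf R^d$, define its Fisher information in the direction $v$ by
$$J_W(v)=\sup\big\{(\mathbf E\,\partial_vh(W))^2:\ h\in C^\infty(\mathbf R^d),\ \mathbf Eh(W)^2\le1\big\}.$$
We need the following standard facts.

**Lemma 2** *(a) If $W'$ is bounded and independent of $W$, then $J_{W+W'}(v)\le J_W(v)$. If $A$ is invertible, then $J_{AW}(Av)=J_W(v)$.*

*(b) Suppose $J_W$ is finite on a basis. Then $W$ has a density $\psi^2$ with $0\le\psi\in H^1(\mathbf R^d)$, and $J_W$ is the quadratic form of the matrix $4\int\nabla\psi\nabla\psi^\top$, which we also denote by $J_W$. If $\mathbf EW=0$ and $\Gamma=\mathbf EWW^\top$, then $\Gamma^{-1}\preceq J_W$.*

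**Proof.** For the first part of (a), condition on $W'$ and use the Cauchy–Schwarz inequality. The second part is the chain rule.

In (b), the Riesz representation theorem gives square-integrable functions $\sigma_v$, linear in $v$, with
$$\mathbf E\,\partial_vh(W)=\mathbf E\,h(W)\sigma_v(W),\qquad J_W(v)=\mathbf E\,\sigma_v(W)^2 .$$
The distributional derivatives of the law of $W$ are thus finite measures. Hence the law has a density $p$, and $\partial_vp=-\sigma_vp$. Letting $\epsilon\downarrow0$ in $\sqrt{p+\epsilon}-\sqrt\epsilon$ shows that $\psi=\sqrt p$ lies in $H^1$, with $\partial_v\psi=-\sigma_v\psi/2$. Finally, testing with $h(\omega)=\omega\cdot\Gamma^{-1}v$ gives $v^\top\Gamma^{-1}v\le J_W(v)$. ∎

Call $W$ *admissible* if it is symmetric, has finite Fisher information, and almost surely satisfies $|W\cdot u|\le1$ for all $u\in K$.

**Proposition 3** *Let $W$ be admissible. For every $n\ge1$ there is a rule of order $n$, with at most $(d+2)\binom{n+d}{d}$ points, such that*
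$$\sum_ip_i(u)|y_i-u|^2\le\frac{C\operatorname{tr}J_W}{n^2},\qquad u\in K. \tag{3}$$

**Proof.** Let $\psi$ and $\Gamma$ be as in Lemma 2. For $u\in K$ we have $u^\top\Gamma u\le1$, and therefore
$$|u|^2\le\operatorname{tr}\Gamma^{-1}\le\operatorname{tr}J_W. \tag{4}$$
We first build a rule with a continuum of points, consisting of a main part and a correction. We then discretize it.

*The main part.* Suppose $n\ge2$. Put $m=\lfloor n/2\rfloor$, $\tau=m/(10e)$ and $\epsilon=10^{-m}$, so that $\tau^m/m!\le\epsilon$. Define
$$U(t)=(1-3\epsilon)\sum_{j=0}^m\frac{(\mathrm i\tau t)^j}{j!}.$$
For $|t|\le1$ the sum is within $\epsilon$ of $e^{\mathrm i\tau t}$. This, and termwise differentiation, give
$$1-4\epsilon\le|U(t)|\le1-2\epsilon,\qquad|U'(t)-\mathrm i\tau U(t)|\le\tau\epsilon. \tag{5}$$
Let $a_u(\omega)=\psi(\omega)U(\omega\cdot u)$. To the point $z/\tau$, $z\in\mathbf R^d$, assign the weight $k(u,z)\,dz$, where
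$$k(u,z)=(2\pi)^{-d}\Big|\int a_u(\omega)e^{-\mathrm i\omega\cdot z}\,d\omega\Big|^2 .$$
This is a nonnegative polynomial in $u$ of degree at most $2m$. Its coefficients are integrable against $1+|z|^2$, because $\psi\in H^1$ has compact support.

Since $\psi$ is real, Plancherel's theorem gives
$$\int k(u,z)\,dz=M(u),\qquad\int\frac z\tau\,k(u,z)\,dz=\frac1\tau\int\operatorname{Im}(\bar a_u\nabla a_u)=N(u)\,u,$$
where
$$M(u)=\mathbf E|U(W\cdot u)|^2,\qquad N(u)=\tau^{-1}\,\mathbf E\operatorname{Im}(\bar UU')(W\cdot u).$$
These are polynomials of degree at most $2m$ and $2m-1$. Plancherel's theorem, (4) and (5) also give
$$\int\Big|\frac z\tau-u\Big|^2k(u,z)\,dz=\frac1{\tau^2}\int\big|U\nabla\psi+\psi\,(U'-\mathrm i\tau U)\,u\big|^2\le\Big(\frac1{2\tau^2}+2\epsilon^2\Big)\operatorname{tr}J_W. \tag{6}$$

*The correction.* Put $R=1-M$. By (5), on $K$ we have $2\epsilon\le R\le8\epsilon$ and $|N-M|\le\epsilon$. Hence $|1-N|\le2R$. For $\omega$ in the support of $W$, assign to the point $2\Gamma^{-1}\omega$ the weight
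$$\Big[R(u)+\tfrac12\big(1-N(u)\big)\,\omega\cdot u\Big]\psi(\omega)^2\,d\omega .$$
The bracket is a polynomial in $u$ of degree at most $n$, and on $K$ it lies between $0$ and $2R(u)$. The correction has mass $R(u)$ and first moment $(1-N(u))u$. So the two parts together have mass $1$ and mean $u$.

By (4), the second moment of the correction about $u$ is at most
$$2R(u)\big(4\operatorname{tr}\Gamma^{-1}+|u|^2\big)\le80\,\epsilon\operatorname{tr}J_W .$$
Adding (6) gives the bound in (3). For $n=1$ we use the correction alone, with $R=1$ and $N=0$. Its second moment about $u$ is at most $10\operatorname{tr}J_W$.

*Discretization.* We now have a measure space of labels $t$, with a point $y_t$ and a polynomial $p_t\ge0$ on $K$ for each label. The map
$$t\mapsto\big(p_t,\ y_tp_t,\ |y_t|^2p_t\big)$$
is integrable, with values in a space of dimension $D=(d+2)\binom{n+d}{d}$. By the Richter–Tchakaloff theorem [2], the integral of an integrable $\mathbf R^D$-valued map against a positive measure is a nonnegative combination of at most $D$ of its values. Such a combination preserves the mass, the mean and the second moment for all $u$ at once. It is the required rule. ∎

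## 3 Geometry of the Support

By Proposition 3, it remains to find an admissible $W$ with $\operatorname{tr}J_W\le Cd^3$. We use three known results. Let $\gamma$ denote the standard Gaussian measure on $\mathbf R^k$.

- **Slicing theorem** (Klartag and Lehec [12], building on Guan [11]). If the uniform distribution on a convex body $S\subset\mathbf R^k$ has covariance $\Sigma_S$, then $(\det\Sigma_S)^{1/2k}\le C\operatorname{vol}(S)^{1/k}$.
- **Contraction theorem** [5]. If $\nu$ is $\gamma$ conditioned on a convex body, there is a convex function whose gradient is 1-Lipschitz and maps $\gamma$ to $\nu$.
- **Volume inequalities** [4, 21]. For a convex body $Q\subset\mathbf R^k$ we have $\operatorname{vol}(Q-Q)\le4^k\operatorname{vol}(Q)$. If $Q=-Q$, its polar satisfies $(\operatorname{vol}Q\cdot\operatorname{vol}Q^\circ)^{1/k}\ge c/k$.

### 3.1 Symmetric domain

We first control the determinant of the Fisher information.

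**Theorem 4** *For every convex body $S=-S$ in $\mathbf R^k$ there is a symmetric random vector $W$ with values in $S$, with finite Fisher information, such that*
$$(\det J_W)^{1/k}\le C\operatorname{vol}(S)^{-2/k}.$$

**Proof.** By Lemma 2(a) the statement is invariant under invertible linear maps. So assume $\operatorname{vol}(S)=1$.

*Choice of position.* Consider $\gamma(AS)$ over matrices $A$ of determinant one. As $A$ tends to infinity, its least singular value tends to zero. Then $AS$ lies in a slab of vanishing width, and $\gamma(AS)\to0$. Hence a maximizer exists, and we may assume it is $A=I$.

By the slicing theorem and Markov's inequality, some $AS$ has at least half its volume within distance $C\sqrt k$ of the origin. Therefore $\gamma(S)\ge c^k$.

Let $\nu$ be $\gamma$ conditioned on $S$. For symmetric $H$ of trace zero, the derivative of $\gamma(e^{tH}S)$ at $t=0$ vanishes. This says that $\int\omega^\top H\omega\,d\nu=0$. Thus $\nu$ has covariance $\alpha I$ for some $\alpha>0$.

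The density of $\nu$ is at most $(2\pi)^{-k/2}/\gamma(S)$. So its entropy is at least $\frac k2\log2\pi+\log\gamma(S)$. Its entropy is also at most $\frac k2\log(2\pi e\alpha)$. It follows that
$$\alpha\ge\gamma(S)^{2/k}/e\ge c. \tag{7}$$

*A contraction in mean square.* Let $T$ be the map given by the contraction theorem, and let $G$ have law $\gamma$. Almost everywhere, the Jacobian $\nabla T$ is symmetric with eigenvalues in $[0,1]$. The Gaussian Poincaré inequality gives, for every $v$,
$$\alpha|v|^2=\operatorname{Var}\big(v\cdot T(G)\big)\le\mathbf E|\nabla T(G)v|^2\le\mathbf E\,v^\top\nabla T(G)v .$$
In particular $\alpha\le1$. Expanding the square and using these inequalities, we obtain
$$\mathbf E\big|(I-\nabla T(G))v\big|^2\le(1-\alpha)|v|^2. \tag{8}$$

*The random vector.* Let $G_0,G_1,\dots$ be independent copies of $G$. Put $q=(1-\alpha/2)^{1/2}$, $b_j=(1-q)q^j$, and
$$W=\sum_{j\ge0}b_j\,T(G_j).$$
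The $b_j$ sum to one, so $W\in S$. Also $W$ is symmetric, because $\nu$ is.

Fix $v$, and define $v_0=v$ and $v_{j+1}=(I-\nabla T(G_j))v_j$. The vector $v_j$ depends only on $G_0,\dots,G_{j-1}$. Hence (8) gives
$$\mathbf E|v_j|^2\le(1-\alpha)^j|v|^2 .$$
Telescoping, we get $v=\sum_j\nabla T(G_j)v_j$, with convergence in $L^2$.

Let $h$ be smooth. As a function of $G_j$ alone, $h(W)$ is Lipschitz. Its derivative in the direction $v_j$ is $b_j\nabla h(W)\cdot\nabla T(G_j)v_j$. Since $v_j$ does not depend on $G_j$, Gaussian integration by parts in $G_j$ gives
$$\mathbf E\big[\nabla h(W)\cdot\nabla T(G_j)v_j\big]=b_j^{-1}\,\mathbf E\big[h(W)\,G_j\cdot v_j\big].$$
Summing over $j$,
$$\mathbf E\,\partial_vh(W)=\sum_{j\ge0}b_j^{-1}\,\mathbf E\big[h(W)\,G_j\cdot v_j\big].$$
The variables $G_j\cdot v_j$ are orthogonal, with second moments $\mathbf E|v_j|^2$. Using the Cauchy–Schwarz inequality and $1-q\ge\alpha/4$, we conclude that
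$$J_W(v)\le\frac{|v|^2}{(1-q)^2}\sum_{j\ge0}\Big(\frac{1-\alpha}{1-\alpha/2}\Big)^j\le\frac{32}{\alpha^3}|v|^2 .$$
By (7), $J_W\preceq CI$. ∎

The following consequence is the reverse Faber–Krahn inequality conjectured in [17]. We write $\lambda_1$ for the first Dirichlet eigenvalue of the Laplacian.

**Corollary 5** *For every convex body $S=-S$ in $\mathbf R^k$ there is a matrix $A$ of determinant one with $\lambda_1(AS)\le Ck\operatorname{vol}(S)^{-2/k}$.*

**Proof.** Take $W$ from Theorem 4, and choose $A$ of determinant one so that $J_{AW}=(\det J_W)^{1/k}I$. The square root of the density of $AW$ belongs to $H^1(\mathbf R^k)$ and vanishes outside the convex set $AS$. It is therefore a valid test function for $\lambda_1(AS)$. Its Rayleigh quotient is $\operatorname{tr}J_{AW}/4$. ∎

### 3.2 Isotropic domain

Theorem 4 bounds a determinant, whereas we need a trace in the coordinates in which $K$ is isotropic. We obtain it by applying the theorem on a decreasing sequence of subspaces. For a subspace $F$, let
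$$S_F=\{\omega\in F:\ |\omega|\le\sqrt d,\ \ |\omega\cdot u|\le d\ \text{ for all }u\in K\}.$$

**Lemma 6** *If $K$ is isotropic and $\dim F=k\ge1$, then $\operatorname{vol}_k(S_F)^{1/k}\ge c$.*

**Proof.** Let $B_0$ be the Euclidean ball of radius $\sqrt{d+2}$ in $\mathbf R^d$. Then $K\times B_0$ is isotropic in $\mathbf R^{2d}$. Let $P_F$ be the orthogonal projection onto $F$, and put
$$\pi(u,u')=P_F(u+u')/\sqrt2,\qquad Q=\pi(K\times B_0).$$
The image under $\pi$ of the uniform distribution has a density $g$ on $Q$ with identity covariance. Comparing entropies as in (7) gives $\max g\ge(2\pi e)^{-k/2}$.

By Brunn's theorem, $g^{1/(2d-k)}$ is concave on $Q$. Shrink $Q$ by the factor $k/2d$ toward a maximizer of $g$. On the shrunken set,
$$g\ge(1-k/2d)^{2d-k}\max g\ge e^{-k}\max g .$$
Since $\int g=1$, it follows that $\operatorname{vol}_k(Q)^{1/k}\le Cd/k$.

The volume inequalities now give $\operatorname{vol}_k((Q-Q)^\circ)^{1/k}\ge c/d$, where the polar is taken in $F$. The set $Q-Q$ contains $\pm P_FK/\sqrt2$ and $P_FB_0/\sqrt2$. Hence $(d/\sqrt2)(Q-Q)^\circ\subset S_F$, which proves the lemma. ∎

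**Theorem 7** *Every isotropic convex body $K\subset\mathbf R^d$ has an admissible random vector $W$ with $\operatorname{tr}J_W\le Cd^3$.*

**Proof.** Fix a subspace $F$ of dimension $k\ge1$. Theorem 4 and Lemma 6 give a symmetric random vector $W_F\in S_F$ whose information matrix on $F$ has determinant at most $C^k$. Let $\theta_1\le\dots\le\theta_k$ be the eigenvalues of this matrix. By Lemma 2(b), applied in $F$,
$$\sum_i\theta_i^{-1}\le\mathbf E|W_F|^2\le d .$$
Let $m=\lceil k/3\rceil$. The arithmetic–geometric mean inequality gives
$$\prod_{i<m}\theta_i^{-1}\le\Big(\frac d{m-1}\Big)^{m-1}\le\Big(\frac{3d}k\Big)^{k/3}.$$
Here the middle term is read as $1$ if $m=1$, and we used that $(d/t)^t$ increases for $0<t\le d/e$. Hence
$$\theta_m^{\,k-m+1}\le C^k(3d/k)^{k/3}.$$
Since $k-m+1>2k/3$, we obtain $\theta_m\le C(d/k)^{1/2}$. So $F$ has a subspace $E$, of dimension at least $k/3$, such that
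$$J_{W_F}(v)\le C(d/k)^{1/2}|v|^2,\qquad v\in E. \tag{9}$$

Start with $F_0=\mathbf R^d$. Given $F_j\ne\{0\}$, let $E_j$ be its subspace from (9), and let $F_{j+1}$ be the orthogonal complement of $E_j$ in $F_j$. The dimensions $k_j=\dim F_j$ satisfy $k_j\le(2/3)^jd$. The process therefore stops, and $\mathbf R^d$ is the orthogonal sum of the $E_j$.

Take the $W_{F_j}$ independent, and put
$$t_j=\big(1-(2/3)^{1/8}\big)(k_j/d)^{1/8},\qquad W=\frac1d\sum_jt_jW_{F_j}.$$
Then $W$ is symmetric. Since $\sum_jt_j\le1$, it satisfies $|W\cdot u|\le1$ on $K$. For a unit vector $v\in E_j$, Lemma 2(a) and (9) give
$$J_W(v)\le d^2t_j^{-2}J_{W_{F_j}}(v)\le Cd^2(d/k_j)^{3/4}.$$
Summing over an orthonormal basis adapted to the $E_j$ yields
$$\operatorname{tr}J_W\le Cd^3\sum_j(k_j/d)^{1/4}\le Cd^3. \qquad∎$$

## 4 Accuracy of the Bounds

### 4.1 Error estimates

Combine Lemma 1, Proposition 3 and Theorem 7, recalling that $\|u\|^2=|u|^2/d$. This proves the following result.

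**Theorem 8** *For every convex body $K\subset\mathbf R^d$ and every $n\ge1$, there is a rule of order $n$ with at most $(d+2)\binom{n+d}{d}$ points in $\mathbf R^d$ whose spread in the inertia norm is at most $Cd/n$. For every random vector $\xi$ in $K$ and every convex $f:\mathbf R^d\to\mathbf R$, its bounds satisfy*
$$LB_n(f)\le\mathbf Ef(\xi)\le UB_n(f).$$
*If $f\in\mathcal F_r$, $r=1,2$, then*
$$UB_n(f)-LB_n(f)\le C(d/n)^r .$$

Random vectors with the same moments up to degree $n$ have the same $UB_n(f)$. This proves the upper estimate in (1). Accuracy $\varepsilon\le1$ on $\mathcal F_1$ is reached with degree $O(d/\varepsilon)$ and at most $(C/\varepsilon)^d$ points. We do not claim that $UB_n$ decreases in $n$, but $\min_{j\le n}UB_j$ does, and it obeys the same error estimate.

Two consequences do not involve convexity of $f$. Both refer to the inertia norm.

- If $f$ is 1-Lipschitz on $K$, extend it to a 1-Lipschitz function on $\mathbf R^d$. Then the polynomial $\sum_if(y_i)p_i$ is within $Cd/n$ of $f$ on $K$.
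- Two distributions on $K$ with the same moments up to degree $n$ are within $Cd/n$ in quadratic Wasserstein distance. Indeed, each is within distance $s$ of $\sum_iw_i\delta_{y_i}$.

### 4.2 Optimality

The next theorem is the lower estimate in (1). It applies to every method that sees only the moments, including the exact solution of the generalized moment problem. It also shows that both consequences above have the optimal order when $n\ge d$.

**Theorem 9** *Let $K\subset\mathbf R^d$ be a convex body, $n\ge d$ and $r\in\{1,2\}$. There are $f\in\mathcal F_r$ and random vectors $\xi,\xi'$ in $K$, with the same moments of degree at most $n$, such that*
$$\mathbf Ef(\xi)-\mathbf Ef(\xi')\ge c\,(d/n)^r .$$

**Proof.** Let $B$ be the unit ball of $\|\cdot\|$. In isotropic coordinates $\operatorname{vol}(B)^{1/d}\le\sqrt{2\pi e}$, so the slicing theorem gives
$$\operatorname{vol}(K)\ge c^d\operatorname{vol}(B). \tag{10}$$

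*A separated set.* By Markov's inequality, $K_1=K\cap2B$ has at least three quarters of the volume of $K$. For $z\in K_1$ let $S_z=(K_1-z)\cap(z-K_1)$. The substitution $(z,u)\mapsto(z+u,z-u)$ shows that
$$\int_{K_1}\operatorname{vol}(S_z)\,dz=2^{-d}\operatorname{vol}(K_1)^2 .$$
So for some $z$, the symmetric convex set $S=S_z$ satisfies
$$z+S\subset K,\qquad S\subset2B,\qquad\operatorname{vol}(S)\ge c_0^d\operatorname{vol}(B),$$
with an absolute constant $c_0\in(0,1]$.

Put $\delta=c_0/5$. Choose a maximal set $\{u_i\}\subset S$ with $\|u_i-u_j\|\ge\delta$ for $i\ne j$. The balls $u_i+\delta B$ cover $S$, so there are at least $5^d>\binom{2d}{d}$ points. Hence there are numbers $\beta_i$ with $\sum_i|\beta_i|=1$ and
$$\sum_i\beta_i\,p(u_i)=0\quad\text{for every polynomial }p\text{ of degree at most }d. \tag{11}$$

*Two convex functions.* Let $a=\delta^2/32$ and
$$b(u)=a\sum_i\operatorname{sgn}(\beta_i)\big(1-4\|u-u_i\|^2/\delta^2\big)_+^2 .$$
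The summands are supported in balls that lie in $3B$ and have disjoint interiors. Thus $|b|\le a$ and $\sum_i\beta_ib(u_i)=a$. In coordinates orthonormal for $\|\cdot\|$, the gradient of $b$ is 1-Lipschitz and has norm at most one.

Let $H(u)=\|u\|^2/2$ on $3B$, and $H(u)=3\|u\|-9/2$ elsewhere. Then both functions $g_\pm=(H\pm b)/4$ are convex and belong to $\mathcal F_1\cap\mathcal F_2$.

*Distance from polynomials.* Put $\rho=d/(20n)\le1$. We claim that one of $g_\pm$ has uniform distance at least $a/16$, on $S/\rho$, from the polynomials of degree at most $n$.

Suppose not. Since $b=2(g_+-g_-)$, some such polynomial $p$ satisfies $|p-b|\le a/4$ on $S/\rho$. Therefore
$$|p|\le5a/4\ \text{ on }S/\rho,\qquad\sum_i\beta_ip(u_i)\ge3a/4. \tag{12}$$
We use a consequence of V. Markov's coefficient inequality [18]: if a univariate polynomial of degree at most $n$ is bounded by one on $[-1,1]$, its $j$-th coefficient has modulus at most $n^j/j!$.

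Let $p^{[j]}$ be the homogeneous part of $p$ of degree $j$. Apply the inequality to $t\mapsto p(tu/\rho)$ with $u\in S$. For $j>d$ it gives
$$|p^{[j]}(u)|\le\frac{5a}4\,\frac{(d/20)^j}{j!}\le\frac{5a}4\,7^{-j}.$$
By (11), the parts of degree at most $d$ contribute nothing to $\sum_i\beta_ip(u_i)$. The remaining parts contribute less than $a/4$. This contradicts (12) and proves the claim.

*Conclusion.* Let $g$ be the function given by the claim, and put $f(u)=\rho^rg((u-z)/\rho)$. Then $f\in\mathcal F_r$. Its uniform distance on $K$ from the polynomials of degree at most $n$ is at least $\rho^ra/16$.

By the Hahn–Banach and Riesz theorems, some signed measure on $K$ of total variation one annihilates these polynomials and gives $f$ an integral of at least $\rho^ra/16$. Its positive and negative parts each have mass $1/2$. Doubling them gives the laws of $\xi$ and $\xi'$. ∎

The distributions in Theorem 9 are specially chosen. For distributional approximations, the same obstruction already appears with the uniform distribution and a quadratic function. It holds even if the approximation is continuous or depends nonlinearly on the moments.

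**Proposition 10** *Let $\xi$ be uniform on $K$, and let $n\ge\max(d,2)$. Suppose $Y$ is square-integrable and $\mathbf Ef(\xi')\le\mathbf Ef(Y)$ for every convex $f:\mathbf R^d\to\mathbf R$ and every $\xi'$ in $K$ that shares the moments of $\xi$ up to degree $n$. Then*
$$\mathbf E\|Y\|^2-\mathbf E\|\xi\|^2\ge c\,(d/n)^2 .$$

**Proof.** Call the left-hand side $\eta^2$. By the Richter–Tchakaloff theorem, we can choose $\xi'$ supported on a set $A$ of at most $\binom{n+d}{d}\le(2en/d)^d$ points.

Strassen's theorem [22] gives couplings with $\mathbf E[Y\mid\xi]=\xi$ and $\mathbf E[Y\mid\xi']=\xi'$. Since $\xi$ and $\xi'$ have the same second moments,
$$\mathbf E\|Y-\xi\|^2=\mathbf E\|Y-\xi'\|^2=\eta^2 .$$
Hence $\mathbf E\operatorname{dist}(\xi,A)^2\le4\eta^2$, with distance measured in $\|\cdot\|$.

On the other hand, (10) gives
$$\mathbf P\{\operatorname{dist}(\xi,A)\le t\}\le(Ctn/d)^d .$$
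Taking $t=d/(2Cn)$ makes this probability at most $1/2$, and so $4\eta^2\ge t^2/2$. ∎

## 5 A Rate of Convergence for Stochastic Programs

Consider the stochastic program
$$(P)\qquad z^*=\min_{x\in X}\mathbf Ef(x,\xi),$$
where $X$ is compact, $f$ is continuous on $X\times\mathbf R^d$, and $\xi$ takes values in $K$. Assume that, for some $L>0$ and $r\in\{1,2\}$, the function $f(x,\cdot)/L$ belongs to $\mathcal F_r$ for all $x\in X$. With $r=1$, this covers two-stage linear programs with fixed costs, fixed and complete recourse, and finite recourse values.

The rule of Theorem 8 gives the approximation
$$(P_n)\qquad z_n=\min_{x\in X}\sum_iw_if(x,y_i).$$
Its scenarios and weights do not depend on $x$. In the linear case with polyhedral $X$, it is therefore a linear program.

**Theorem 11** *Under these assumptions, for $n\ge1$, every solution $x_n$ of $(P_n)$ satisfies*
$$z^*\le\mathbf Ef(x_n,\xi)\le z_n\le z^*+CL(d/n)^r .$$
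*Conversely, for every $K$, every $r\in\{1,2\}$ and every $n\ge d$, there is such a problem, with $L=1$, and there are two distributions on $K$ with the same moments up to degree $n$, such that every decision is suboptimal by at least $c(d/n)^r$ under one of them.*

**Proof.** For the first statement, apply Theorem 8 at $x_n$ and at a solution of $(P)$.

For the second, take $f_0$, $\xi$ and $\xi'$ from Theorem 9. Write $\mathbf Ef_0(\xi)=\mu+\eta$ and $\mathbf Ef_0(\xi')=\mu-\eta$, so that $\eta\ge c(d/n)^r$. Let $X=[0,1]$ and
$$f(x,u)=xf_0(u)+(1-x)\mu .$$
The decision $x$ is suboptimal by $x\eta$ under $\xi$, and by $(1-x)\eta$ under $\xi'$. One of these is at least $\eta/2$. ∎

## 6 Summary

We constructed higher-order Edmundson–Madansky-type upper bounds, and companion lower bounds, for distributions on any convex body. The upper bounds are linear in the moments, and their points may lie outside the body. They need at most $d+2$ times as many function values as the simplicial bound of [6].

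In the inertia norm, the error is at most $Cd/n$ on $\mathcal F_1$ and $Cd^2/n^2$ on $\mathcal F_2$. For $n\ge d$, these worst-case orders are the best that the moments allow, on each convex body. The same rates hold for solutions of stochastic programs with integrands in these classes. The constants are independent of the body and of the dimension because of Theorem 4, which also yields the reverse Faber–Krahn inequality for symmetric convex bodies.
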